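# On Memorization in Multi-modal Contrastive Learning: An Exact Limit and the Survival of Private Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal contrastive learning is commonly credited with keeping what two modalities share and discarding what is private to each. We show that this account fails when the encoders can memorize their training pairs. In the high-dimensional signal–noise regime of Huang et al., we determine the exact limit of linear encoders trained with weight decay on the label-free softmax CLIP loss, for every finitely supported law of the signals. The limit solves a convex population problem in which both encoders are shown the entire latent state, because each encoder memorizes the other modality's signal. Consequently, two different images with the same caption can be merged only if the training loss stays within a constant of its chance value. For strong signals, such images are a constant fraction of the embedding radius apart, and this also holds at global minimizers of ReLU and deep Lipschitz encoders. Closed forms show that better captions can raise a downstream error from 0 to 1. They also identify an advantage over single-modal learning that survives memorization.

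## 1 Introduction

CLIP [1] trains an image encoder and a text encoder to match each image with its caption. A standard explanation for its advantage over single-modal methods is that captions act as a filter. An image feature unrelated to the caption cannot help with matching, so the encoder should drop it.

Huang, Han, Chen, Cao, Xu and Suzuki [2] compared the two kinds of learning in a regime where noise can be memorized. They concluded that a second modality of higher quality improves the first encoder. Their model has one binary signal, and its negatives are selected using the labels. Its similarity also compares signal only with signal and noise only with noise. This leaves open what the actual CLIP objective learns in that regime.

The omitted signal–noise products turn out to be decisive. Suppose captions never mention color. The text encoder can still memorize, from the noise in each training caption, the color of the paired image. Color then helps with matching, so the image encoder learns it and continues to use it on fresh images. We call this *cross-modal memorization*. The contributions are as follows.

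- **An exact limit.** For any finite law of signals, linear encoders of width $m\gg\log^2n$ trained by gradient descent converge to the solution of an explicit convex program (Theorem 4.2).
- **Private features survive.** Below an explicit level of weight decay, different images with the same caption are never merged. That level is always too high to fit the data (Theorem 4.3). For strong signals the separation is of the largest possible order, also for nonlinear encoders (Theorem 4.4).
- **An exact comparison.** We solve the program for parity features (Theorem 4.5). Better captions can make multi-modal learning fail where single-modal learning succeeds. They can also rescue a feature that single-modal learning suppresses (Section 6).

## 2 Related Work

**Theory of multi-modal contrastive learning.** At the population level, contrastive learning identifies the shared latent variables [3]. Feature recovery and robustness have been proved for linearized losses [4, 5], and training dynamics have been studied in [2, 6]. Kamai et al. [7] show that population alignment fails when nuisance features are correlated across modalities. The failure found here occurs even when the nuisance is independent of the caption. In partial least squares, a strong private factor is known to create a spurious direction in the sample cross-covariance [8]. To our knowledge, no earlier work determines the encoders learned by the full softmax loss in the memorizing regime.

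**Memorization.** High-dimensional noise acts as a ridge penalty in regression [9], and the cost of memorization can favor spurious features in supervised learning [10]. Theorem 4.2 contains a similar induced penalty, together with a leak that requires two encoders. Empirically, CLIP remembers objects in training images that their captions omit [11], and oversized text encoders overfit and hurt transfer [12]. Feature suppression in single-modal learning is analyzed in [13].

**Low-rank factorization.** The link between weight decay and the nuclear norm is classical [14]. The idea of averaging second-order conditions over embedding directions comes from work on low-rank semidefinite programming [15].

## 3 Problem Setting

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Put $\ell=\log n$ and $\mathrm{sp}(z)=\log(1+e^z)$, and let $\sigma$ be the ReLU. Limits are taken as $n\to\infty$.

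**Data model.** Let $\Omega$ be a finite set of *types* with probabilities $p_a>0$. Type $a$ has an image signal $\mu_a$ and a caption signal $\tilde\mu_a$, both arbitrary vectors in $\mathbb R^k\subset\mathbb R^d$. The $n$ training pairs are independent, with

$$x_i=\mu_{\omega_i}+\xi_i,\qquad \tilde x_i=\tilde\mu_{\omega_i}+\tilde\xi_i,\qquad \omega_i\sim p,\qquad \xi_i,\tilde\xi_i\sim\mathcal N(0,\sigma_\xi^2I).$$

The noise is independent of the type. We choose units in which $\sigma_\xi^2d=n$, so that $|\mu_a|^2$ is the quantity $n\cdot\mathrm{SNR}^2$ of [2]. The signal law of [2] is the case $\Omega=\{\pm1\}$. General $\Omega$ allows many classes, private features and wrong captions.

### 3.1 Multi-modal Contrastive Learning

Except in Theorem 4.4, the encoders are $h(x)=Wx$ and $g(\tilde x)=\tilde W\tilde x$, with $W,\tilde W\in\mathbb R^{m\times d}$. Put $u_i=h(x_i)$, $v_j=g(\tilde x_j)$ and $S_{ij}=\langle u_i,v_j\rangle$. The CLIP loss is

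$$L(S)=\frac1{2n}\sum_i(R_i+\tilde R_i-2S_{ii}),\qquad R_i=\log\sum_je^{S_{ij}},\qquad \tilde R_j=\log\sum_ie^{S_{ij}}.$$

Its chance value is $L(0)=\log n$. We minimize

$$J=L(S)+\tfrac\lambda2\big(\|W\|_F^2+\|\tilde W\|_F^2\big).$$

In general units and at temperature $\tau$, the number $\lambda$ is the weight decay divided by $\sigma_\xi^2d/(n\tau)$.

Call a point *stable* if $\|\nabla J\|_F\le1/n$ and $\nabla^2J\succeq-I/n$. Gradient descent with a small step reaches stable points from almost every initialization (Lemma B.2).

### 3.2 Single-modal Contrastive Learning

Here $\tilde x_i=x_i$ and $\tilde W=W$, and $J$ is a function of $W$ alone. This corresponds to the augmentation of [2] with its small added noise set to zero. Our proofs never use independence between $\xi_i$ and $\tilde\xi_i$. The multi-modal results with $\tilde\mu=\mu$ therefore also cover two untied branches with partly or fully resampled noise.

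### 3.3 Downstream Task Evaluation

We compute the limiting inner products between embeddings of fresh samples. These determine the limiting representation up to rotation. Section 6 applies them to classification.

## 4 Main Results

**Assumption 4.1.** (1) The types, their probabilities, the signals and $\lambda>0$ do not depend on $n$. (2) $d\ge n^2$. (3) $m/\log^2n\to\infty$.

Conditions (1) and (2) correspond to the regime $n\cdot\mathrm{SNR}^2=\Theta(1)$, $d=\widetilde\Omega(n^2)$ of [2]. Condition (3) allows embeddings far narrower than the sample size.

To state the limit, append the full type to *both* signals:

$$\phi_a=(\mu_a,\ e_a/\sqrt{p_a}),\qquad \tilde\phi_a=(\tilde\mu_a,\ e_a/\sqrt{p_a})\qquad\text{in }\mathbb R^k\oplus\mathbb R^\Omega,$$

where $e_a$ is a standard basis vector. We identify $\mu\in\mathbb R^k$ with $(\mu,0)$. Let $\lambda_-=\min(\lambda,1)$ and $\lambda_+=\max(\lambda,1)$. For $s\in\mathbb R^{\Omega\times\Omega}$, define

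$$r_a=\log\sum_bp_be^{s_{ab}},\qquad \tilde r_a=\log\sum_bp_be^{s_{ba}},\qquad \mathcal L(s)=\sum_ap_a\big[\Lambda(r_a,\tilde r_a)-s_{aa}\big],$$

$$\Lambda(r,\tilde r)=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac{\mathrm{sp}(r-\beta)+\mathrm{sp}(\tilde r-\beta)}{2\lambda_-}\Big\}.$$

For $\lambda\ge1$ we have $\Lambda=(r+\tilde r)/2$, and $\mathcal L$ is the population CLIP loss. For $\lambda<1$, $\Lambda$ is a different smooth mean of $r$ and $\tilde r$, plus a constant. The limit program is

$$\text{minimize}\quad\Phi(M)=\mathcal L(s^M)+\lambda_+\|M\|_*,\qquad s^M_{ab}=\phi_a^\top M\tilde\phi_b. \tag{1}$$

**Theorem 4.2 (Exact limit).** *Under Assumption 4.1, program (1) has a unique minimizer $M_*$. Put $H=(M_*M_*^\top)^{1/2}$. For any choice of stable points, the following hold in probability.*

1. *If $\lambda<1$, the training loss converges to a finite limit, which is at most $2\lambda$ when $\lambda\le1/4$. If $\lambda>1$, it equals $\log n+O(1)$.*
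2. *A fresh pair of type $a$ has embeddings $W\mu_a+o(1)$ and $\tilde W\tilde\mu_a+o(1)$, and*
$$\langle W\mu_a,W\mu_b\rangle\to\mu_a^\top H\mu_b,\qquad \langle W\mu_a,\tilde W\tilde\mu_b\rangle\to\mu_a^\top M_*\tilde\mu_b.$$
3. *The mean embedding $\bar v_b$ of the training captions of type $b$ satisfies $\langle W\mu_a,\bar v_b\rangle\to\mu_a^\top M_*\tilde\phi_b$.*

*The same holds for single-modal learning, with $\tilde\mu=\mu$ and (1) restricted to $M\succeq0$.*

Noise therefore raises the effective weight decay to at least 1, and it gives each encoder access to the full type during training. By part 3, training captions can carry information that fresh captions do not, as observed in [11].

**Theorem 4.3 (Private features survive).** *Consider multi-modal learning under Assumption 4.1. Let $a,b$ be types with $\tilde\mu_a=\tilde\mu_b$ and $\mu_a\ne\mu_b$, and suppose*

$$\lambda^2<1+\frac{p_ap_b}{p_a+p_b}|\mu_a-\mu_b|^2. \tag{2}$$

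*At stable points, fresh images $x,x'$ of types $a,b$ satisfy $|h(x)-h(x')|\to c_{ab}$ in probability, for a constant $c_{ab}>0$.*

Condition (2) always holds when $\lambda\le1$. In that case **the image signal is determined by the limiting image embedding together with the caption signal**, however weak or irrelevant its private part is. Merging two such images requires $\lambda>1$, where the training loss is $\log n-O(1)$. By Theorem 4.5 with a single private bit, the bound (2) cannot be improved in general.

The next theorem measures the effect. It also covers two nonlinear families, used in both modalities:

- the encoder $h=\sigma(W\mu)+\sigma(W\xi)$ of [2];
- $h(x)=F(Wx)$, where $F$ is trained within any family of 1-Lipschitz maps of $\mathbb R^m$ that fix $0$, provided the family contains $\sigma$.

The second includes bias-free ReLU networks of any depth whose later layers have spectral norm at most 1.

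**Theorem 4.4 (Strong signals and nonlinear encoders).** *Let Assumption 4.1 hold. Suppose the pairs $(\mu_c,\tilde\mu_c)$ are distinct and that neither $|\mu_c|$ nor $|\tilde\mu_c|$ depends on $c$. Multiply all signals by $\sqrt t$. Take a stable point for linear encoders, or a global minimizer of $J$ for either nonlinear family with $m\ge\log^5n$.*

*There are constants $c_1,c_2,t_0>0$ such that, for each fixed $t\ge t_0$, the following holds with probability tending to 1. For fresh images $x,x'$ of distinct types with the same caption signal, and a fresh image $x''$ of any type,*

$$|h(x)-h(x')|^2\ge c_1\sqrt t\log t,\qquad |h(x'')|^2\le c_2\sqrt t\log t.$$

Finally, (1) can be solved for parity features. Let $\Omega=\{\pm1\}^q$ be uniform and put $\chi_I(\omega)=\prod_{l\in I}\omega_l$. For orthonormal vectors $\nu_I$ and strengths $\alpha_I,\tilde\alpha_I\ge0$, indexed by nonempty $I\subseteq\{1,\dots,q\}$, set

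$$\mu_\omega=\sum_I\sqrt{\alpha_I}\,\chi_I(\omega)\nu_I,\qquad \tilde\mu_\omega=\sum_I\sqrt{\tilde\alpha_I}\,\chi_I(\omega)\nu_I,\qquad \rho_I=\sqrt{(1+\alpha_I)(1+\tilde\alpha_I)}.$$

For single-modal learning take $\tilde\alpha=\alpha$.

**Theorem 4.5 (Closed form).** *Let $\theta$ be the unique minimizer over $\theta\ge0$ of*

$$\log\mathbb E\,e^{\sum_I\theta_I\chi_I(\omega)}-\sum_I(1-\lambda_+/\rho_I)\,\theta_I. \tag{3}$$

*Then, for both kinds of learning,*

$$\mu_\omega^\top H\mu_{\omega'}=\sum_IE_I\,\chi_I(\omega)\chi_I(\omega'),\qquad E_I=\frac{\alpha_I^2}{1+\alpha_I}\cdot\frac{\theta_I}{\rho_I}. \tag{4}$$

*If only singletons have nonzero strength, then $\theta_I=\frac12\log\max(1,\,2\rho_I/\lambda_+-1)$.*

The number $E_I$ is the weight of feature $I$ in the image representation. It does not depend on $\lambda$ once $\lambda\le1$.

## 5 Proof Roadmap

**Lower bound.** We split each training embedding into its type mean and a fluctuation. By convexity, fluctuations can only help by raising the diagonal of $S$, and optimizing that diagonal produces $\Lambda$. The memorized parts of the type means become the extra coordinates of $\phi_a$ (Lemma C.2).

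**Upper bound.** A maximum principle shows that every training embedding at a stable point has norm $O(\sqrt{\log n})$ (Lemma C.3). The second-order condition then shows that stable points attain the lower bound up to $o(1)$ (Lemma C.4).

**Private features.** If the image encoder merged two types with the same caption, the optimum would not distinguish them at all. Reading their difference in one encoder while memorizing it in the other would then lower the objective (Appendix D).

## 6 Examples

**Shape and color.** This example is modeled on the ColoredMNIST experiment of [2]. In pre-training, shape $\omega_1$ and color $\omega_2$ are independent. Images contain them with strengths $\alpha_1,\alpha_2>0$. Captions contain only shape, with strength $\tilde\alpha$.

With infinite data, linear CLIP ignores color. Flipping the color coordinate preserves the data law, so by convexity deleting its row from $W^\top\tilde W$ does not increase the loss. The deletion also lowers the nuclear norm.

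The downstream label is $y=\omega_1$. The linear head is the difference of the class means of a fixed number of fresh images with $\omega_2=y$. It is tested on images with $\omega_2=-y$.

**Corollary 6.1.**

1. *Let $\lambda<1$ and $\alpha_1>\alpha_2$. The single-modal test error tends to 0, and so does the multi-modal error when $\tilde\alpha=0$. For all sufficiently large $\tilde\alpha$, the multi-modal error tends to 1.*
2. *If $\sqrt{1+\alpha_2}\le\lambda<\sqrt{(1+\alpha_1)(1+\tilde\alpha)}$, the multi-modal error tends to 0 even when $\alpha_1<\alpha_2$. The training loss is then $\log n+O(1)$.*

*Proof.* By (4), the test margin tends to $2(E_1-E_2)$. Let $\lambda<1$. The weight of a singleton increases strictly with $\alpha_I$, both when $\tilde\alpha_I=\alpha_I$ and when $\tilde\alpha_I=0$. As $\tilde\alpha\to\infty$, we have $E_1=O(\log\rho_1/\rho_1)\to0$, while $E_2>0$ stays fixed. In part 2, $E_2=0<E_1$. ∎

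For instance, take $(\alpha_1,\alpha_2,\tilde\alpha)=(4,3,36)$ and $\lambda<1$. The shape signal is three times longer in the caption than in the image, the ratio used in the synthetic experiment of [2]. Formula (4) gives:

| Method | Shape weight | Color weight | Limiting test error |
|---|---|---|---|
| Single-modal | 0.70 | 0.55 | 0 |
| Multi-modal | 0.38 | 0.62 | 1 |

**Feature suppression.** Now let the label be $y=\omega_1\omega_2$, with strength $\alpha>0$ in images and $\tilde\alpha$ in captions. Let $\omega_1,\omega_2$ be private image features of strength $\gamma>0$.

**Corollary 6.2.** *Let $\lambda<1$. The limiting single-modal representation separates the classes linearly if and only if $\gamma^2<\alpha(1+2\gamma)$. The multi-modal representation does so whenever $(1+\alpha)(1+\tilde\alpha)\ge1+\gamma$.*

*Proof.* The classes are separable exactly when $\theta_{12}>0$, since $y$ is the parity of the other two features. If $\theta_{12}=0$, optimality in (3) forces $\tanh\theta_l=1-1/\rho_l$ for $l=1,2$. This point is optimal if and only if $(1-1/\rho_1)^2\ge1-1/\rho_{12}$. Substituting the values of $\rho$ gives both claims. ∎

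## 7 Conclusions

When encoders fit their training pairs by memorizing noise, the two modalities share their entire latent state. A second modality can still add a feature that single-modal learning would lose. It cannot remove a distinction between images that it does not describe. In this regime, the filtering attributed to language supervision requires regularization strong enough to prevent fitting the data.

## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[2] W. Huang, A. Han, Y. Chen, Y. Cao, Z. Xu, T. Suzuki. On the comparison between multi-modal and single-modal contrastive learning. NeurIPS, 2024.

[3] I. Daunhawer et al. Identifiability results for multimodal contrastive learning. ICLR, 2023.

[4] R. Nakada et al. Understanding multimodal contrastive learning and incorporating unpaired data. AISTATS, 2023.

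[5] Y. Xue et al. Understanding the robustness of multi-modal contrastive learning to distribution shift. ICLR, 2024.

[6] Y. Ren, Y. Li. On the importance of contrastive loss in multimodal learning. arXiv:2304.03717.

[7] I. Kamai et al. When to align, when to predict: a phase diagram for multimodal learning. arXiv:2606.11190.

[8] V. Léger, F. Chatelain. High-dimensional partial least squares: spectral analysis and fundamental limitations. Preprint, 2025.

[9] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.

[10] S. Sagawa et al. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[11] B. Jayaraman, C. Guo, K. Chaudhuri. Déjà vu memorization in vision-language models. NeurIPS, 2024.

[12] S. Char, C. Domingo-Enrich, R. Balestriero. Bigger text encoders can hurt CLIP zero-shot performance. arXiv:2609.05730.

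[13] Y. Xue et al. Which features are learnt by contrastive learning? ICML, 2023.

[14] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NIPS, 2004.

[15] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[17] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.

[18] J. Lee et al. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

[19] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory, 1964.

# Appendix

## A Limitations

The exact limit concerns linear encoders, finitely many types, unnormalized embeddings and positive weight decay. The nonlinear result concerns global minimizers. No iteration bound is proved for gradient descent. Since the objective differs from that of [2], the results do not contradict the theorems stated there.

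## B Preliminary Lemmas

Let $X,Z,\Xi$ have rows $x_i,\mu_{\omega_i},\xi_i$. Split $\Xi=(\Xi_0,\Xi_1)$ after column $k$. Let $n_a$ be the number of samples of type $a$, and put $\hat p_a=n_a/n$.

**Lemma B.1.** *With probability tending to 1, $|\hat p_a-p_a|\le n^{-1/3}$ for all $a$, and in both modalities*

$$\|\Xi_0\|_F=O(1),\qquad \max_i|(\Xi_0)_i|\le n^{-1/3},\qquad \|\Xi_1\Xi_1^\top/n-I\|=O(n^{-1/2}).$$

*Proof.* The entries of $\Xi$ have variance $n/d\le1/n$, so all claims but the last follow from scalar concentration. The singular values of a standard Gaussian $n\times(d-k)$ matrix lie in $\sqrt{d-k}\pm2\sqrt n$ with probability at least $1-2e^{-n/2}$ [16]. This gives the last claim. ∎

We work on this event from now on. It has two consequences.

**(G1)** The matrix $K=XX^\top/n$ equals $I+ZZ^\top/n$ up to $O(n^{-1/2})$ in operator norm. Hence $\|K\|$ and $\|K^{-1}\|$ are $O(1)$, and each row of $K-I$ has norm $O(n^{-1/2})$. The same holds for $\tilde K=\tilde X\tilde X^\top/n$.

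**(G2)** Every $y\in\mathbb R^n$ can be *memorized*: there is $w\perp\mathbb R^k$ with $Xw=\Xi w=y$ and $|w|^2\le(1+O(n^{-1/2}))|y|^2/n$.

**Lemma B.2.** *Fix the data and a ball of initial weights. For every sufficiently small step size and almost every initial point in the ball, all sufficiently late iterates of gradient descent are stable.*

*Proof.* The function $J$ is analytic and coercive. For small steps, the descent lemma keeps the iterates in a compact sublevel set. Bounded gradient descent iterates with sufficient decrease on an analytic function converge to a critical point [17].

Modify $J$ outside a neighborhood of that set so that its Hessian is globally bounded. For such a function and small steps, the initial points attracted to critical points with a negative Hessian eigenvalue form a null set [18]. The claim follows by continuity. ∎

**Lemma B.3.** *The function $\Lambda$ is smooth, convex and symmetric. Its partial derivatives are positive and sum to 1. Define $\mathcal L_0=\sum_ap_a\Lambda(\log p_a,\log p_a)$ and*

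$$\zeta_a=\log\Big(1+\sum_{b\ne a}\frac{p_b}{p_a}e^{s_{ab}-s_{aa}}\Big),$$

*and define $\tilde\zeta_a$ in the same way from $s^\top$. Then*

$$\tfrac12\sum_ap_a(\zeta_a+\tilde\zeta_a)\le\mathcal L(s)-\mathcal L_0\le\sum_ap_a(\zeta_a+\tilde\zeta_a). \tag{5}$$

*Proof.* The properties of $\Lambda$ are clear for $\lambda\ge1$. For $\lambda<1$, the expression defining $\Lambda$ is jointly convex. In $\beta$ it is coercive with positive second derivative. Its minimizer is therefore smooth, and it satisfies

$$\mathrm{sp}'(r-\beta)+\mathrm{sp}'(\tilde r-\beta)=2\lambda. \tag{6}$$

The partial derivatives of $\Lambda$ are these two terms divided by $2\lambda$.

These properties give $(z+\tilde z)/2\le\Lambda(r+z,r+\tilde z)-\Lambda(r,r)\le\max(z,\tilde z)$. Now use $r_a=s_{aa}+\log p_a+\zeta_a$ and its analogue for $\tilde r_a$. ∎

In particular, $\mathcal L$ is convex, bounded below, and unchanged when a constant is added to $s$. Its negative gradient is

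$$\mathcal G_{ab}=p_a1_{a=b}-p_ap_be^{s_{ab}}\big[\partial_1\Lambda(r_a,\tilde r_a)e^{-r_a}+\partial_2\Lambda(r_b,\tilde r_b)e^{-\tilde r_b}\big]. \tag{7}$$

Evaluate this at $s^M$ and put $\Gamma=\sum_{a,b}\mathcal G_{ab}\phi_a\tilde\phi_b^\top$. By duality of the nuclear and operator norms, $M$ minimizes (1) if and only if

$$\|\Gamma\|\le\lambda_+\qquad\text{and}\qquad\langle\Gamma,M\rangle=\lambda_+\|M\|_*. \tag{8}$$

**Lemma B.4.** *Program (1) and its single-modal version each have a unique minimizer.*

*Proof.* Existence follows from coercivity. Let $M,M'$ be minimizers. Since $\Lambda$ is strictly increasing, each $r_a$ and $\tilde r_a$ is affine on the segment between them. Thus $s^M-s^{M'}$ is constant along every row and column, so it is constant. Consequently $M$ and $M'$ have the same $\mathcal L$, the same $\Gamma$ and the same nuclear norm.

By (8), each singular pair $(y,z)$ of $M$ with positive singular value satisfies $\Gamma z=\lambda_+y$ and $\Gamma^\top y=\lambda_+z$. So the column and row spaces of $M$ lie in the spans of the $\phi_a$ and the $\tilde\phi_a$, and

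$$M\Gamma^\top=\lambda_+(MM^\top)^{1/2},\qquad M\Gamma^\top\Gamma=\lambda_+^2M.$$

The same holds for $M'$. Hence $\Delta=M-M'$ has the same rank as $s^\Delta$, which is at most 1. The matrix $\Delta\Gamma^\top$ is symmetric, has trace zero and has rank at most 1, so it vanishes. Thus $\lambda_+^2\Delta=\Delta\Gamma^\top\Gamma=0$.

In the single-modal case, a minimizer has range in the span of the $\phi_a$, since otherwise projection would lower its trace. Then $\Delta$ itself is symmetric, of trace zero and of rank at most 1. ∎

## C The Exact Limit: Proof of Theorem 4.2

### C.1 Lower Bound

For $\beta\in\mathbb R^\Omega$, let $T(s,\beta)=\frac12\sum_ap_a[\mathrm{sp}(r_a-\beta_a)+\mathrm{sp}(\tilde r_a-\beta_a)]$. The definition of $\Lambda$ gives

$$T(s,\beta)+\lambda_-\sum_ap_a(\beta_a-s_{aa})\ge\lambda_-\mathcal L(s). \tag{9}$$

For $\lambda<1$, equality holds at a unique $\beta=\beta(s)$.

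**Lemma C.1.** *Suppose $S_{ij}=s_{\omega_i\omega_j}+o(1)$ for $i\ne j$ and $S_{ii}=\ell+\beta_{\omega_i}+o(1)$, uniformly, where $s,\beta=O(\ell)$. Then $L(S)=T(s,\beta)+o(1)$.*

*Proof.* If $\omega_i=a$, then $\sum_{j\ne i}e^{S_{ij}}=ne^{r_a+o(1)}$. Since $\mathrm{sp}$ is 1-Lipschitz, $R_i-S_{ii}=\mathrm{sp}(r_a-\beta_a)+o(1)$. Columns are treated in the same way. Replacing $\hat p$ by $p$ in the average costs $O(\ell n^{-1/3})$. ∎

For a fixed $s$, put $\delta_a=\ell+\beta_a(s)-s_{aa}$ if $\lambda<1$, and $\delta_a=0$ otherwise. For large $n$ we have $0\le\delta_a=O(\ell)$. Define the *target matrix* of $s$ by $S^\circ_{ij}=s_{\omega_i\omega_j}+\delta_{\omega_i}1_{i=j}$. Lemma C.1 gives

$$L(S^\circ)+\lambda\sum_a\hat p_a\delta_a=\lambda_-[\ell+\mathcal L(s)]+o(1). \tag{10}$$

For $\lambda\ge1$, this uses $\mathrm{sp}(z)=z+o(1)$ as $z\to\infty$.

The next lemma allows nonlinear encoders. Suppose $\|W\|_F^2+\|\tilde W\|_F^2=O(\ell)$ and

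$$u_i=h_{\omega_i}+y_i,\qquad |h_a|\le|W\mu_a|,\qquad |y_i|\le|W\xi_i|, \tag{11}$$

and likewise for captions. Bars denote means over the samples of one type. Split $W=(W_0,W_1)$ after column $k$. Define the $m\times(k+|\Omega|)$ matrix $Y=(W_0,(\sqrt{p_a}\,\bar y_a)_a)$, and define $\tilde Y$ likewise. Put

$$s_{ab}=\langle\bar u_a,\bar v_b\rangle,\qquad N=\tfrac12(\|Y\|_F^2+\|\tilde Y\|_F^2),\qquad D=\frac1{2n}\sum_i\big(|u_i-\bar u_{\omega_i}|^2+|v_i-\bar v_{\omega_i}|^2\big).$$

Let $\ell+\beta_a$ be the mean of $S_{ii}$ over type $a$.

**Lemma C.2.** *Up to additive $o(1)$ errors,*

$$L(S)\ge T(s,\beta),\qquad \tfrac12(\|W\|_F^2+\|\tilde W\|_F^2)\ge N+D,\qquad D\ge\ell+\sum_ap_a(\beta_a-s_{aa}). \tag{12}$$

*Consequently,*

$$J\ge\lambda_-[\ell+\mathcal L(s)+\lambda_+N]+(\lambda-\lambda_-)D-o(1). \tag{13}$$

*Proof.* By Lemma B.1, $\frac1n\sum_i|y_i|^2\le\|W_1\|_F^2+O(\ell/\sqrt n)$. In particular $s,\beta=O(\ell)$. Splitting the $y_i$ into type means and fluctuations gives the second inequality in (12). The third follows from

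$$\frac1n\sum_iS_{ii}-\sum_a\hat p_as_{aa}=\frac1n\sum_i\langle u_i-\bar u_{\omega_i},v_i-\bar v_{\omega_i}\rangle\le D.$$

For the first, average $S$ over all type-preserving permutations, acting on rows and columns together. The function $L$ is convex and invariant, so it does not increase. The averaged matrix has diagonal entries $\ell+\beta_a$, and entries $s_{ab}$ between distinct types. Its other entries are

$$s_{aa}+\frac{s_{aa}-\ell-\beta_a}{n_a-1}=s_{aa}+o(1).$$

Now apply Lemma C.1. Finally, (13) follows from (12), (9) and $\lambda=\lambda_-\lambda_+$. ∎

### C.2 Upper Bound at Stable Points

Let $U,V$ have rows $u_i,v_i$. Put $P_{ij}=e^{S_{ij}-R_i}$, $\tilde P_{ij}=e^{S_{ij}-\tilde R_j}$ and $G=I-\frac12(P+\tilde P)$, so that $\nabla L=-G/n$. At a stable point,

$$\lambda W=V^\top G^\top X/n+O(1/n),\qquad \lambda\tilde W=U^\top G\tilde X/n+O(1/n) \tag{14}$$

in Frobenius norm. This also holds in the single-modal case, where the two partial gradients coincide.

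**Lemma C.3.** *At a stable point, $\|W\|_F^2$ and $\|\tilde W\|_F^2$ are $O(\ell)$, and each equals $\langle G,S\rangle/(\lambda n)+o(1)$. Moreover, $B:=\max_i\max(|u_i|,|v_i|)=O(\sqrt\ell)$.*

*Proof.* A distribution on $n$ points has entropy at most $\ell$, so

$$\sum_jP_{ij}S_{ij}\ge R_i-\ell\ge S_{ii}-\ell,\qquad \sum_i\tilde P_{ij}S_{ij}\ge S_{jj}-\ell. \tag{15}$$

Hence $\langle G,S\rangle\le n\ell$. Taking inner products of (14) with $W$ and $\tilde W$ proves the first sentence. By (G1), $\|V\|_F=O(\sqrt{n\ell})$, and the overall mean $\bar v=\frac1n\sum_jv_j$ has norm $O(\sqrt\ell)$.

Equation (14) also gives $\lambda V=\tilde KG^\top U+O(n^{-1/2})$. Thus $\|G^\top U\|_F=O(\sqrt{n\ell})$. The row bound in (G1) then yields, for every $j$,

$$\lambda v_j=(G^\top U)_j+O(\sqrt\ell).$$

We may assume $B\ge\sqrt\ell$. Fix $j$ and put $z_i=\langle u_i,v_j-\bar v\rangle$. Taking the inner product with $v_j-\bar v$ gives

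$$\lambda|v_j|^2=z_j-\tfrac12\sum_i(P_{ij}+\tilde P_{ij})z_i+O(B\sqrt\ell). \tag{16}$$

We use two estimates. First, (15) gives $z_j-\sum_i\tilde P_{ij}z_i\le O(B\sqrt\ell)$. Second, Jensen's inequality gives $R_i\ge\ell+\langle u_i,\bar v\rangle$, so $P_{ij}\le e^{z_i}/n$. Since $-ze^z\le1$,

$$-\sum_i\pi_iz_i\le1\qquad\text{whenever }0\le\pi_i\le P_{ij}.$$

With $\pi_i=P_{ij}$, (16) becomes $\lambda|v_j|^2\le\frac12S_{jj}+O(B\sqrt\ell)$. The same holds for $u_j$, so

$$\lambda B^2\le\tfrac12\max_jS_{jj}+O(B\sqrt\ell). \tag{17}$$

Now consider the largest of the $2n$ numbers $R_i,\tilde R_j$. By symmetry, suppose it is $\tilde R_j$. Then $\tilde P_{ij}\le P_{ij}$ for all $i$. With $\pi_i=P_{ij}-\tilde P_{ij}$, (16) gives $|v_j|^2=O(B\sqrt\ell)$. Every entry of $S$ is therefore at most

$$\tilde R_j\le\ell+B|v_j|=O(B^{3/2}\ell^{1/4}).$$

By (17), $B^2=O(B^{3/2}\ell^{1/4})$, which is the claim. ∎

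**Lemma C.4.** *At a stable point, $J\le\lambda_-[\ell+\Phi(M_*)]+o(1)$.*

*Proof.* Take $w,\tilde w\in\mathbb R^d$, and put $f=Xw$ and $\tilde f=\tilde X\tilde w$. Add $\eta w$ and $\eta\tilde w$ to row $l$ of $W$ and $\tilde W$. This changes $S$ by

$$\eta\Delta^l+\eta^2f\tilde f^\top,\qquad \Delta^l_{ij}=f_iv_{jl}+u_{il}\tilde f_j.$$

The Hessian of log-sum-exp is a variance, so

$$\sum_{l=1}^m\nabla^2L[\Delta^l,\Delta^l]\le\frac1{2n}\sum_{i,j}(P_{ij}+\tilde P_{ij})|f_iv_j+\tilde f_ju_i|^2\le2B^2(\|f\|_\infty^2+\|\tilde f\|_\infty^2).$$

Averaging the second-order condition over $l$ gives

$$\frac1nf^\top G\tilde f\le\frac{\lambda+1/n}2(|w|^2+|\tilde w|^2)+\frac{B^2}m(\|f\|_\infty^2+\|\tilde f\|_\infty^2). \tag{18}$$

Let $S^\circ$ be the target matrix of $s^{M_*}$. We write it as a sum of terms $f\tilde f^\top$.

*Type part.* A singular value decomposition gives $M_*=\sum_lz_l\tilde z_l^\top$ with $\sum_l|z_l|^2=\sum_l|\tilde z_l|^2=\|M_*\|_*$. To realize $f_i=\langle z_l,\phi_{\omega_i}\rangle$, copy the first $k$ coordinates of $z_l$ into $w$ and memorize the remainder by (G2). Lemma B.1 gives $|w|^2\le|z_l|^2+o(1)$. Do the same for $\tilde z_l$.

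*Diagonal part.* For each $\epsilon\in\{\pm1\}^n$, memorize $f_i=\tilde f_i=2^{-n/2}\epsilon_i\sqrt{\delta_{\omega_i}}$. These terms sum to $\mathrm{diag}(\delta_{\omega_i})$. Their total squared weight in each encoder is at most $\sum_a\hat p_a\delta_a+o(1)$.

Over both parts, the squared sup-norms sum to $O(\ell)$. Since $B^2\ell/m\to0$, summing (18) gives

$$\langle G,S^\circ\rangle/n\le\lambda\|M_*\|_*+\lambda\sum_a\hat p_a\delta_a+o(1).$$

By Lemma C.3 and convexity,

$$J=L(S)+\langle G,S\rangle/n+o(1)\le L(S^\circ)+\langle G,S^\circ\rangle/n+o(1).$$

Now apply (10). In the single-modal case $M_*\succeq0$, so only perturbations with $w=\tilde w$ are used. ∎

### C.3 Convergence of the Encoders

Linear encoders satisfy (11) with $h_a=W\mu_a$ and $y_i=W\xi_i$. Then $\bar u_a=Y\phi_a$ and $\bar v_a=\tilde Y\tilde\phi_a$, so $s=s^M$ for $M=Y^\top\tilde Y$. Also $N\ge\|M\|_*$. Comparing (13) with Lemma C.4 gives

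$$\Phi(M)\to\Phi(M_*),\qquad N-\|M\|_*\to0,\qquad(\lambda-\lambda_-)D\to0.$$

Coercivity and uniqueness imply $M\to M_*$. Write $M=(MM^\top)^{1/2}O$ with $O$ orthogonal. Then

$$\|Y-\tilde YO^\top\|_F^2=2N-2\|M\|_*\to0,$$

so $Y^\top Y=MO^\top+o(1)\to H$. We have $W\mu_a=Y\mu_a$, and fresh noise satisfies $\mathbb E|W\xi|^2=(n/d)\|W\|_F^2\to0$. The same holds for captions. This proves parts 2 and 3.

If $\lambda>1$, then $D\to0$. Inequalities (9) and (12) give $L\ge\ell+\mathcal L(s)-o(1)$, while $L\le J\le\ell+O(1)$.

If $\lambda<1$, the matching bounds force equality up to $o(1)$ in (9) and (12). Strict convexity and coercivity in $\beta$ give $\beta\to\beta(s^{M_*})$, so $L$ converges to the corresponding value of $T$. Let $\kappa,\tilde\kappa$ be the two terms in (6). For $\lambda\le1/4$, the limiting loss of each type is

$$-\tfrac12\log[(1-\kappa)(1-\tilde\kappa)]\le-\tfrac12\log(1-2\lambda)\le2\lambda.$$

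This proves part 1. ∎

## D Private Features: Proofs of Theorems 4.3 and 4.4

### D.1 Proof of Theorem 4.3

Write $M=M_*$ and put

$$\nu=(\mu_a-\mu_b,\,0),\qquad \psi=(0,\ e_a/\sqrt{p_a}-e_b/\sqrt{p_b}).$$

Then $\phi_a-\phi_b=\nu+\psi$, $\tilde\phi_a-\tilde\phi_b=\psi$ and $|\psi|^2=(p_a+p_b)/(p_ap_b)$. By Theorem 4.2, $|h(x)-h(x')|^2\to\nu^\top H\nu$. Suppose this limit is zero. Then $M^\top\nu=0$.

*Step 1: the optimum does not distinguish $a$ from $b$.* Let $\Pi$ be the orthogonal projection onto $\psi^\perp$, and set $M'=\Pi M\Pi$. The $p$-weighted average of $\phi_a,\phi_b$ is orthogonal to $\psi$, and so is that of $\tilde\phi_a,\tilde\phi_b$. Since $M^\top\nu=0$, the matrix $s^{M'}$ is obtained from $s=s^M$ by replacing rows $a,b$ with their weighted average, and then doing the same for columns $a,b$.

By Jensen's inequality and Lemma B.3, this averaging does not increase $\sum_cp_c\Lambda(r_c,\tilde r_c)$. It lowers $\sum_cp_cs_{cc}$ by

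$$(s_{aa}+s_{bb}-s_{ab}-s_{ba})/|\psi|^2=\psi^\top M\psi/|\psi|^2.$$

The block-diagonal matrix $M'+(I-\Pi)M(I-\Pi)$ is the average of $M$ and $(2\Pi-I)M(2\Pi-I)$. Hence

$$\|M'\|_*+|\psi^\top M\psi|/|\psi|^2\le\|M\|_*.$$

As $\lambda_+\ge1$, we obtain $\Phi(M')\le\Phi(M)$. By uniqueness, $M=M'$. So rows $a,b$ of $s$ agree, and so do columns $a,b$.

*Step 2: this contradicts optimality.* By Step 1, the softmax terms of (7) cancel in

$$\Gamma\psi=\sum_c\Big(\frac{\mathcal G_{ca}}{p_a}-\frac{\mathcal G_{cb}}{p_b}\Big)\phi_c=\phi_a-\phi_b=\nu+\psi.$$

By (8), $\lambda_+^2\ge1+|\nu|^2/|\psi|^2>1$. Thus $\lambda_+=\lambda$, contradicting (2). ∎

### D.2 Proof of Theorem 4.4

Here $\mu_c,\tilde\mu_c$ denote the signals before scaling. Put $\varepsilon^2=t^{-1/2}\log t$. Constants in terms involving $\varepsilon$ do not depend on $t$. Terms $o(1)$ vanish as $n\to\infty$ with $t$ fixed. In the linear case, read $\sigma$ as the identity.

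*Step 1: a competitor.* Define

$$s^\circ_{ab}=C\log t\,\big[\sigma(\langle\mu_a,\mu_b\rangle)+\sigma(\langle\tilde\mu_a,\tilde\mu_b\rangle)\big].$$

The signal pairs are distinct and the norms are constant. So for a suitable constant $C$, we have $s^\circ_{aa}-s^\circ_{ab}\ge\frac12\log t$ whenever $a\ne b$. By (5), $\mathcal L(s^\circ)\le\mathcal L_0+O(\varepsilon^2)$.

For each type $c$, use one embedding coordinate with image weight $\sqrt C\varepsilon\mu_c$, whose caption weight memorizes $(\sqrt C\varepsilon1_{\omega_j=c})_j$. Add another coordinate with the modalities exchanged. In the second nonlinear family, take $F=\sigma$. Since $\varepsilon^2\sqrt t=\log t$, Lemma B.1 shows that these coordinates produce similarities $s^\circ_{\omega_i\omega_j}+o(1)$. Their total squared weight is $O(\varepsilon^2)$.

In the linear case, replacing the memorizing weights by $\sqrt C\varepsilon(0,\sqrt{p_c}\,e_c)$ gives $s^\circ=s^M$ with $\|M\|_*=O(\varepsilon^2)$. Lemma C.4 then yields

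$$J\le\lambda_-(\ell+\mathcal L_0)+O(\varepsilon^2)+o(1). \tag{19}$$

In the nonlinear cases, we realize the diagonal of the target matrix of $s^\circ$ with the codes of [19]. Choose a prime $Q\in[\ell^{5/2}/4,\ell^{5/2}/2]$. Assign to the samples distinct polynomials over $\mathbb F_Q$ of degree at most $\ell$. There are at least $Q^\ell\ge n$ of these. Let $\pi_i\in\mathbb R^{Q^2}$ be the indicator of the $i$th graph, scaled to unit norm. Then $\langle\pi_i,\pi_j\rangle\le\ell/Q=O(\ell^{-3/2})$ for $i\ne j$.

Let both encoders memorize $\sqrt{\delta_{\omega_i}}\,\pi_i$ in $Q^2$ further coordinates. These values are nonnegative, so the ReLU preserves them. The resulting similarities equal the target matrix up to $o(1)$ in each entry. The added penalty is at most $\lambda\sum_a\hat p_a\delta_a+o(1)$. By (10), every global minimizer satisfies (19).

*Step 2: separation.* By (19), the squared weight norms are $O(\ell)$. All the encoders satisfy (11) for the scaled signals, with $h_c$ the embedding of the noiseless signal. Comparing (13) and (19) gives, for large $n$,

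$$\mathcal L(s)-\mathcal L_0=O(\varepsilon^2),\qquad N=O(\varepsilon^2).$$

By (5), $e^{s_{ab}-s_{aa}}=O(\varepsilon^2)\le t^{-1/3}$ for all $a\ne b$, once $t$ is large. Therefore

$$\langle\bar u_a-\bar u_b,\ \bar v_a-\bar v_b\rangle\ge\tfrac23\log t.$$

If $\tilde\mu_a=\tilde\mu_b$, then $\bar v_a-\bar v_b$ consists only of memorized parts, so its norm is $O(\sqrt N)=O(\varepsilon)$. Likewise $|\bar y_a-\bar y_b|=O(\varepsilon)$. By the Cauchy–Schwarz inequality, for large $t$ and a constant $c'>0$,

$$|h_a-h_b|\ge c'\log t/\varepsilon=c'\varepsilon\sqrt t.$$

For every type $c$, we also have $|h_c|\le\sqrt t\,|\mu_c|\,\|W_0\|=O(\varepsilon\sqrt t)$. Fresh noise moves an embedding by at most $|W\xi|$, which tends to 0 in probability. Since $\varepsilon^2t=\sqrt t\log t$, the theorem follows. ∎

## E The Closed Form: Proof of Theorem 4.5

The function (3) is strictly convex, because the characters are linearly independent and nonconstant. Keeping only $\omega=(1,\dots,1)$ in the expectation bounds it below by $\sum_I\lambda_+\theta_I/\rho_I-q\log2$. So it has a unique minimizer over $\theta\ge0$.

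Let $c_I\le1$ be the mean of $\chi_I$ under the law proportional to $\exp(\sum_I\theta_I\chi_I)$. The optimality conditions are

$$0\le\rho_I(1-c_I)\le\lambda_+,\qquad\text{with equality on the right if }\theta_I>0. \tag{20}$$

The vectors $f_I=\mathbb E[\chi_I(\omega)\phi_\omega]/\sqrt{1+\alpha_I}$ are orthonormal and satisfy $\langle\phi_\omega,f_I\rangle=\sqrt{1+\alpha_I}\,\chi_I(\omega)$. Define $\tilde f_I$ likewise and set

$$M=\sum_I\frac{\theta_I}{\rho_I}f_I\tilde f_I^\top.$$

Then $s^M_{\omega\omega'}=\sum_I\theta_I\chi_I(\omega)\chi_I(\omega')$. All the $r_\omega$ and $\tilde r_\omega$ are equal, so both partial derivatives of $\Lambda$ in (7) equal $1/2$. Expanding (7) in characters gives

$$\mathcal G_{\omega\omega'}=4^{-q}\sum_I(1-c_I)\chi_I(\omega)\chi_I(\omega'),\qquad \Gamma=\sum_I\rho_I(1-c_I)f_I\tilde f_I^\top.$$

By (20), condition (8) holds, so $M=M_*$. When $\tilde\alpha=\alpha$, this matrix is positive semidefinite and also solves the single-modal program. Finally,

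$$H=\sum_I\frac{\theta_I}{\rho_I}f_If_I^\top,\qquad \langle\mu_\omega,f_I\rangle=\frac{\alpha_I\chi_I(\omega)}{\sqrt{1+\alpha_I}},$$

which gives (4).

If only singletons have nonzero strength, take $\tanh\theta_l=\max(0,1-\lambda_+/\rho_l)$ and set every other $\theta_I$ to zero. Then $c_I=\prod_{l\in I}\tanh\theta_l\ge0$, so (20) holds. This is the stated formula. ∎
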